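\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\allowdisplaybreaks[1]

\title{\LARGE \bf
A short proof of local convergence of adaptive parameter tuning for $N$--level quantum angular momentum systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Feedback stabilization of a quantum system relies on a filter whose parameters are seldom known exactly.
Enami and Ohki [arXiv:2110.00172] tune the measurement gain online with the learning rate $(Kt+1)^{-p}$.
For integer spin, a target with nonzero eigenvalue, and $1/2<p\leq 1$, they state an almost sure local convergence theorem under moment bounds and a sign condition.
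We give two elementary arguments.
The first proves convergence of the states and the estimate along almost every path on which the states eventually stay near the target.
It needs only a feedback that vanishes quadratically at the target and a feedforward input bounded by the squared learning rate.
The second proves the theorem exactly as printed, by showing that it is vacuous: with continuous feedback and the prescribed strictly decreasing feedforward input, the sign condition contradicts the other assumptions.
An example shows that, without the sign condition, convergence can fail with positive probability.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Preparing an eigenstate by continuous measurement and feedback is a basic task of quantum control \cite{MvH,LAM19,CSR20}.
The controller acts on the state of a filter, so errors in the filter's parameters matter.
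Liang {\it et al.} \cite{LAM21} showed that angular momentum systems can be stabilized if the nominal measurement gain is close enough to the true one.
Later studies allow perturbed and time-varying plants \cite{LOT,LD}; see \cite{review} for a review.

Enami and Ohki \cite{EO} proposed learning the gain during operation.
Their main result \cite[Theorem 6]{EO} asserts almost sure convergence of the true state, the filter state, and the estimate.
Their argument expands the generator of a four-term Lyapunov function in a small parameter, assumes a sign for the leading term, and follows the proof of a stochastic LaSalle theorem \cite{Mao}.
We know of no other proof.

In this paper, we obtain convergence near the target from one application of It\^o's formula and one scalar comparison lemma.
No expansion, sign condition, or invariance principle is needed.
The printed theorem also covers paths that leave the neighborhood of the target, because it assumes closeness only in the mean.
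We prove that statement by a separate finite-time argument, which shows that its assumptions cannot all hold.

The tools are not new.
Square roots of populations were used as Lyapunov functions in \cite{CSR18,LAM19,CSR20}.
Subtracting a convergent noise term is standard in stochastic approximation \cite{Kushner10}, and our exit estimate follows \cite{Kushner67}.
Steering a diffusion by its noise is the idea of the support theorem \cite{SV}, applied to these systems in \cite{MvH,LAM19,LAM21}.
Moving far along a control field, waiting, and moving back is a device of geometric control \cite{Jurdjevic}.

\subsection{Contributions}

In the setting of Section \ref{sec:problem}, we obtain the following.
\begin{itemize}
\item Under the input bounds \eqref{eq:input}, almost every path that eventually stays near the target converges. This event has probability close to one if the initial errors and learning rate are small (Theorem \ref{thm:local}).
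\item The theorem of \cite{EO} is proved as printed (Theorem \ref{thm:EO}). It holds because its assumptions are inconsistent (Theorem \ref{thm:sign}).
\item For $N=5$, the almost sure statement becomes false if the sign condition is simply deleted (Section \ref{sec:examples}).
\end{itemize}

\subsection{Organization}

Section \ref{sec:problem} recalls the model and the theorem.
Section \ref{sec:results} contains the results, Section \ref{sec:examples} gives two examples, and Section \ref{sec:conclusion} concludes.
Theorem \ref{thm:sign} is proved in the Appendix.

\subsection{Notation}

We write $\ii:=\sqrt{-1}$, $[X,Y]_{-}:=XY-YX$, and $X^{\ast}$ for the adjoint of $X$.
The trace norm is $\|\cdot\|_{\Tr}$ and $|\cdot|$ is a Euclidean norm.
The set of $N\times N$ density matrices is $\mathcal{S}(\mathbb{C}^{N})$.
For an It\^o process $X$, $\mathcal{L}X$ is its drift coefficient.
Probabilities $\PP$ and expectations $\EE$ are taken for given initial values at a time $t_{0}>0$.

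%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Formulation}
\label{sec:problem}

\subsection{Measurement-based Feedback with Adaptive Tuning}

Let $J\geq 1$ be an integer and $N:=2J+1$.
We label the standard basis by $k=-J,\dots,J$ and set $P_{k}:=e_{k}e_{k}^{\ast}$ and
\begin{align*}
J_{z}e_{k}=ke_{k},\quad Le_{k}=c_{k}e_{k-1},\quad J_{y}=\ii(L-L^{\ast}),
\end{align*}
where $c_{k}:=\frac12\sqrt{(J+k)(J-k+1)}$.
Both $J_{y}$ and $J_{z}$ have operator norm $J$.
The target is $P_{m}$ with $m\neq 0$.
In \cite{EO} it is called $\rho_{\bar n}$, where $m=J-\bar n$.

The true state $\rho$, the filter state $\hat\rho$, and the estimate $\hat\theta$ of the gain $\theta:=\sqrt{\eta M}>0$ satisfy
\begin{align}
d\rho={}&\ii[\omega J_{z}+uJ_{y},\rho]_{-}dt-\frac{M}{2}[J_{z},[J_{z},\rho]_{-}]_{-}dt
\nonumber\\
&+\theta(J_{z}\rho+\rho J_{z}-2x\rho)\,dw,
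\label{eq:true}\\
d\hat\rho={}&\ii[\hat\omega J_{z}+uJ_{y},\hat\rho]_{-}dt-\frac{\hat\theta^{2}}{2\hat\eta}[J_{z},[J_{z},\hat\rho]_{-}]_{-}dt
\nonumber\\
&+\hat\theta(J_{z}\hat\rho+\hat\rho J_{z}-2\hat x\hat\rho)(dw+2\xi\,dt),
\label{eq:filter}\\
d\hat\theta={}&\tfrac12 f(t)\,\hat x\,(dw+2\xi\,dt).
\label{eq:tuning}
\end{align}
Here $w$ is a Wiener process, $\omega,\hat\omega,M,\eta,\hat\eta$ are positive constants, and
\begin{align*}
&x:=\Tr[J_{z}\rho],\quad \hat x:=\Tr[J_{z}\hat\rho],\quad \xi:=\theta x-\hat\theta\hat x,\\
&f(t):=(Kt+1)^{-p},\quad K>0,\quad p\in(1/2,1].
\end{align*}
These are the equations of \cite{EO} with the output $dy=2\theta x\,dt+dw$ substituted.
Note that $f\leq1$, $\int^{\infty}f=\infty$, and $\int^{\infty}f^{2}<\infty$.
Solutions are continuous, with $\rho,\hat\rho\in\mathcal{S}(\mathbb{C}^{N})$.
It does not matter below whether the factor $\hat\theta$ in \eqref{eq:filter} is read as $\hat\theta$ or $|\hat\theta|$ when $\hat\theta<0$.

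The input is $u(t)=u_{FB}(\hat\rho(t))+u_{FF}(t)$, where both functions are continuous.
This covers the setting of \cite{EO}, whose stabilizing feedback laws come from \cite{LAM21} and are $C^{1}$ by hypothesis H0 there.

\subsection{Previous Work}

Let $V:=\Tr[J_{z}^{2}\rho]-x^{2}$, $\hat V:=\Tr[J_{z}^{2}\hat\rho]-\hat x^{2}$, and
\begin{align}
\Delta:=3V^{2}+2V\hat V+3\hat V^{2}-2\hat V\bigl(x-\hat x\hat\theta/\theta\bigr).
\label{eq:Delta}
\end{align}

\begin{thm}[{\cite[Theorem 6]{EO}}]
\label{thm:EO}
Let $u_{FB}$ be a stabilizing law as in \cite{LAM21}, and let $u_{FF}$ decrease strictly to $0$.
Let $\varepsilon>0$ be sufficiently small, and assume the following.
\begin{itemize}
\item[(A1)] $f(t_{0})<\varepsilon$ and $|1-\hat\theta(t_{0})/\theta|<\varepsilon$.
\item[(A2)] $u_{FF}\leq f^{2}$ on $[t_{0},\infty)$, and $\EE|u_{FB}(\hat\rho)|=O(\varepsilon^{2})$ as $\varepsilon\to0$ whenever $\EE\|\hat\rho-P_{m}\|_{\Tr}<\varepsilon$.
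\item[(A3)] $\EE\|\rho(t)-P_{m}\|_{\Tr}^{j}<\varepsilon^{j}$ and $\EE\|\hat\rho(t)-P_{m}\|_{\Tr}^{j}<\varepsilon^{j}$ for $j=1,2$ and all $t\geq t_{0}$.
\item[(A4)] For almost all $t\geq t_{0}$, $\Delta(t)\geq0$ a.s., with equality iff $V(t)=\hat V(t)=0$.
\end{itemize}
Then, almost surely,
\begin{align}
\lim_{t\to\infty}(\rho(t),\hat\rho(t),\hat\theta(t))=(P_{m},P_{m},\theta).
\label{eq:goal}
\end{align}
\end{thm}

We call (A4) the {\it sign condition}.
No result of \cite{EO} or \cite{LAM21} is used in our proofs.

\subsection{Problem Statement}

The last step of the argument in \cite{EO} identifies the limit by using that the states stay near $P_{m}$.
Assumption (A3) says this only in the mean.
We therefore have two tasks: to prove \eqref{eq:goal} for the paths that do stay near $P_{m}$, and to prove Theorem \ref{thm:EO} as printed.

For the first task we assume only that, for some $\kappa>0$,
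\begin{align}
|u_{FF}(t)|\leq f(t)^{2},\quad |u_{FB}(\sigma)|\leq\kappa\|\sigma-P_{m}\|_{\Tr}^{2}
\label{eq:input}
\end{align}
for all $t\geq t_{0}$ and $\sigma\in\mathcal{S}(\mathbb{C}^{N})$.
In the setting of Theorem \ref{thm:EO}, this follows from (A2) applied to deterministic states, since $u_{FB}$ is bounded.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Theoretical Results}
\label{sec:results}

\subsection{Asymptotic Property of the Estimate}

One deterministic lemma handles both the estimate and the states.

\begin{lem}
\label{lem:compare}
Let $z,\mu,a,b$ be real functions, continuous for large $t$.
Suppose that $\mu(t)$ has a finite limit, $a\geq0$, and $\int^{\infty}a=\infty$.
If $z-\mu$ is $C^{1}$ and $(z-\mu)'\leq a(b-z)$ for large $t$, then $\limsup z\leq\limsup b$.
\end{lem}

\begin{proof}
We may assume $\mu\to0$.
Take $\beta>\limsup b$ and set $g:=z-\mu-\beta$.
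For large $t$,
\begin{align*}
g'\leq a(b-\mu-\beta-g)\leq-ag.
\end{align*}
Hence $g(t)\leq g(T)\exp(-\int_{T}^{t}a)$ for some $T$ and all $t\geq T$, so $\limsup z\leq\beta$.
\end{proof}

\begin{prop}
\label{prop:estimate}
Let $\theta_{\ast}\in\mathbb{R}$.
Almost surely on the event $\{\liminf|\hat x|>0\}$,
\begin{align*}
\limsup_{t\to\infty}|\hat\theta-\theta_{\ast}|\leq\limsup_{t\to\infty}|\theta x/\hat x-\theta_{\ast}|.
\end{align*}
\end{prop}

\begin{proof}
The martingale $\mu:=\frac12\int f\hat x\,dw$ is bounded in $L^{2}$, so it converges a.s.
When $\hat x\neq0$, \eqref{eq:tuning} reads $(\hat\theta-\mu)'=f\hat x^{2}(\theta x/\hat x-\hat\theta)$.
Apply Lemma \ref{lem:compare} to $z=\pm(\hat\theta-\theta_{\ast})$ with $a=f\hat x^{2}$.
\end{proof}

\subsection{Local Convergence Property}

Let $D:=\max\{\|\rho-P_{m}\|_{\Tr},\|\hat\rho-P_{m}\|_{\Tr}\}$.

\begin{thm}
\label{thm:local}
Assume \eqref{eq:input}.
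There are $r,C>0$, depending only on $J,\theta,\kappa,K,p$, with the following properties.
\begin{enumerate}
\item For any initial values, \eqref{eq:goal} holds almost surely on the event $\{\limsup_{t\to\infty}D(t)<r\}$.
\item If (A1) holds and $D(t_{0})<\varepsilon\leq1$, then for $0<\gamma<r$,
\begin{align*}
\PP\Bigl(\sup_{t\geq t_{0}}D(t)>\gamma\Bigr)\leq\frac{C}{\gamma}\bigl(\varepsilon^{1/2}+\varepsilon^{2-1/p}\bigr).
\end{align*}
In particular, the probability of \eqref{eq:goal} tends to one as $\varepsilon\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
Set $q_{k}:=(\rho_{kk}+f^{4})^{1/2}$, $\hat q_{k}:=(\hat\rho_{kk}+f^{4})^{1/2}$, and
\begin{align*}
W:=\sum_{k\neq m}(q_{k}+\hat q_{k}).
\end{align*}
Every state $\sigma$ satisfies $\|\sigma-P_{m}\|_{\Tr}\leq2\sqrt{1-\sigma_{mm}}$ \cite{FvdG}, so $D\leq2W$.

Let $\hat\theta>0$ and $\alpha:=\hat\theta(k-\hat x)$.
The diagonal of \eqref{eq:filter} is
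\begin{align*}
d\hat\rho_{kk}=\ii u([J_{y},\hat\rho]_{-})_{kk}\,dt+2\alpha\hat\rho_{kk}(dw+2\xi\,dt).
\end{align*}
Since $\hat\rho^{2}\leq\hat\rho$, the commutator entry has modulus at most $2J|\hat\rho e_{k}|\leq2J\hat q_{k}$.
Since $f^{2}\leq\hat q_{k}$, we have $\hat\rho_{kk}^{2}\geq\hat q_{k}^{4}-2f^{2}\hat q_{k}^{3}$.
As $f$ decreases, It\^o's formula gives
\begin{align*}
\mathcal{L}\hat q_{k}
&\leq J|u|+2|\alpha\xi|\hat q_{k}-\frac{\alpha^{2}\hat\rho_{kk}^{2}}{2\hat q_{k}^{3}}\\
&\leq J|u|+\alpha^{2}f^{2}-\Bigl(\frac{\alpha^{2}}{2}-2|\alpha\xi|\Bigr)\hat q_{k}.
\end{align*}
The same bound holds for $q_{k}$, with $\alpha=\theta(k-x)$ and with $0$ in place of $\xi$.

At $(P_{m},P_{m},\theta)$ we have $\xi=0$, and $|\alpha|\geq\theta$ for $k\neq m$.
Near this point, the bracket is therefore at least $\theta^{2}/4$.
Also $|u|\leq2\kappa DW+f^{2}$.
Summing over $k$, we find $r_{0}\in(0,\theta)$ and $C_{0}>0$ such that
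\begin{align}
\mathcal{L}W\leq-\frac{\theta^{2}}{8}W+C_{0}f^{2}
\quad\mbox{if }\max\{D,|\hat\theta-\theta|\}\leq r_{0}.
\label{eq:key}
\end{align}

1) Choose $r\leq r_{0}$ so that $D\leq r$ implies $|\hat x|\geq1/2$ and $|\theta x/\hat x-\theta|\leq r_{0}/2$.
This is possible because $|m|\geq1$.
We work on the event $\{\limsup D<r\}$.
By Proposition \ref{prop:estimate}, \eqref{eq:key} applies for all large $t$.
Since $W\geq0$ and $\int^{\infty}f^{2}<\infty$, the local martingale $W-\int\mathcal{L}W\,dt$ is bounded below.
A continuous local martingale converges a.s.\ on the event where it is bounded below \cite[Ch.~V, Prop.~1.8]{RY}.
Lemma \ref{lem:compare} with $a=\theta^{2}/8$ now gives $W\to0$.
Hence $D\to0$, and Proposition \ref{prop:estimate} gives $\hat\theta\to\theta$.

2) Let $g:=\hat x(\hat\theta-\theta)$.
By \eqref{eq:tuning} and $|x-\hat x|\leq4JW$,
\begin{align*}
\mathcal{L}(\hat\theta-\theta)^{2}
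&=2fg\{\theta(x-\hat x)-g\}+f^{2}\hat x^{2}/4\\
&\leq8J^{2}\theta^{2}W^{2}+J^{2}f^{2}.
\end{align*}
Set $U:=W+(\hat\theta-\theta)^{2}$.
After decreasing $r$, \eqref{eq:key} yields $\mathcal{L}U\leq(C_{0}+J^{2})f^{2}$ whenever $U\leq r/2$.
Stopping at the first time that $U\geq\gamma/2$ gives
\begin{align*}
\frac{\gamma}{2}\,\PP\Bigl(\sup_{t\geq t_{0}}D>\gamma\Bigr)\leq U(t_{0})+(C_{0}+J^{2})\int_{t_{0}}^{\infty}f^{2}dt.
\end{align*}
Here $U(t_{0})\leq4J(\varepsilon^{1/2}+\varepsilon^{2})+\theta^{2}\varepsilon^{2}$, and the integral equals $f(t_{0})^{2-1/p}/(K(2p-1))$.
\end{proof}

\subsection{The Sign Condition and the Printed Theorem}

The next result is independent of the preceding ones.

\begin{thm}
\label{thm:sign}
Let $u_{FB}$ be continuous, and let $u_{FF}$ be continuous and strictly decreasing.
If $\hat\theta(t_{0})>0$ and $\hat x(t_{0})\neq0$, then $\PP(\Delta(t)<0)>0$ for all $t$ in an interval of positive length.
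\end{thm}

\begin{proof}
See the Appendix.
\end{proof}

{\it Proof of Theorem \ref{thm:EO}:}
Let $\varepsilon\leq1/J$.
By (A1), $\hat\theta(t_{0})>0$.
By (A3) at $t=t_{0}$, $|\hat x(t_{0})-m|<J\varepsilon\leq1$, so $\hat x(t_{0})\neq0$.
By Theorem \ref{thm:sign}, (A4) fails.
No solution satisfies all the assumptions, so the asserted implication holds.
\hfill$\blacksquare$

Theorem \ref{thm:sign} gives no numerical lower bound on the probability of failure, so it does not conflict with the simulations in \cite{EO}.
The guarantee that can be applied to the algorithm is Theorem \ref{thm:local}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
\label{sec:examples}

One may hope to keep the almost sure conclusion by removing one of the conflicting assumptions.
We show that neither the strict decrease of $u_{FF}$ nor (A4) can be removed.

As in the experiments of \cite{EO}, take $J=m=2$ and $u_{FB}(\sigma)=4(1-\sigma_{22})^{2}$.
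Let $u_{FF}=\lambda f^{2}$ with $\lambda\in[0,1]$, so that \eqref{eq:input} holds, and let
\begin{align*}
\rho(t_{0})=(1-\delta)P_{2}+\delta P_{1},\quad\hat\rho(t_{0})=P_{2},\quad\hat\theta(t_{0})=\theta.
\end{align*}
Fix $\varepsilon>0$.
If $\delta>0$ and $f(t_{0})$ are small enough, then part 2) of Theorem \ref{thm:local} and $D\leq2$ give $\EE[\sup_{t}D^{2}]<\varepsilon^{2}$ for every $\lambda$.
Thus (A1)--(A3) hold along the solution.

\subsection{Zero Feedforward Input}

Let $\lambda=0$.
Then $\hat\rho\equiv P_{2}$, $u\equiv0$, and $\Delta=3V^{2}$, so (A4) holds as well.
The population $\rho_{11}$ is a bounded martingale with $d\rho_{11}=-2\theta\rho_{11}(1-\rho_{11})dw$.
It converges to $0$ or $1$, and to $1$ with probability $\delta$.
On that event, Proposition \ref{prop:estimate} gives
\begin{align}
(\rho,\hat\rho,\hat\theta)\to(P_{1},P_{2},\theta/2).
\label{eq:wrong}
\end{align}
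Hence Theorem \ref{thm:EO} would be false if $u_{FF}\equiv0$ were allowed.
The argument in \cite{EO} uses only $0\leq u_{FF}\leq f^{2}$, so it is incomplete as written.

\subsection{Strictly Decreasing Feedforward Input}

The error $\xi$ also vanishes at the limit point in \eqref{eq:wrong}, and the gain there is positive.
The proof of Theorem \ref{thm:local} therefore applies around this point, with different constants.
One takes $W=\sum_{k\neq1}q_{k}+\sum_{k\neq2}\hat q_{k}$, measures $D$ from $(P_{1},P_{2})$, uses $\theta_{\ast}=\theta/2$, and replaces $\hat\theta-\theta$ and $x-\hat x$ by $\hat\theta-\theta/2$ and $x-\hat x/2$.

So this point has an open neighborhood $\mathcal{N}$ such that, for all large $T$ and all $\lambda\in[0,1]$, a solution starting in $\mathcal{N}$ at time $T$ satisfies \eqref{eq:wrong} with probability at least $1/2$.
Fix such a $T$ at which the solution for $\lambda=0$ lies in $\mathcal{N}$ with positive probability.
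The coefficients are locally Lipschitz, so the solution at time $T$ is continuous in probability with respect to $\lambda$.
By the Markov property, \eqref{eq:wrong} has positive probability for all small $\lambda>0$.
Hence Theorem \ref{thm:EO} would be false without (A4).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and Future Work}
\label{sec:conclusion}

Under the input bounds \eqref{eq:input}, local convergence of the tuning algorithm follows from the drift inequality \eqref{eq:key} and a scalar comparison.
The almost sure theorem of \cite{EO} is true as printed, but its assumptions are never met.

The false limit \eqref{eq:wrong} arises because an eigenstate reveals only the product of the gain and the eigenvalue.
We do not know whether a more slowly decaying feedforward input removes such limits.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
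\appendix

\section*{Proof of Theorem \ref{thm:sign}}

Let $Z(t):=(t,\hat\rho(t),\hat\theta(t))$.
Call a point {\it accessible} if each of its neighborhoods contains $Z(t)$ with positive probability for some $t\geq t_{0}$.
For every $t$, the point $Z(t)$ is a.s.\ accessible, since it lies a.s.\ in the support of its law.

From \eqref{eq:Delta} and $V,\hat V\leq J^{2}$,
\begin{align*}
\Delta\leq10J^{4}+2\hat V\hat x\hat\theta/\theta.
\end{align*}
If $\hat x=-1/2$, then $\hat V\geq1/4$, because $J_{z}$ has integer eigenvalues.
The right-hand side, a continuous function of $Z$, is then negative for $\hat\theta>40J^{4}\theta$.
Moreover, by continuity of paths, if $\PP(\Delta(t)<0)>0$ at one time, the same holds at nearby times.
It therefore suffices to prove the following.

\smallskip
{\it Claim:} For each sign, there are accessible points $(s,\sigma,\vartheta)$ with $\Tr[J_{z}\sigma]=\pm1/2$ and arbitrarily large $\vartheta$.
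\smallskip

We use the usual small-noise limit, in the following form.

\begin{lem}
\label{lem:track}
Let $\chi$ be an integral curve on $[0,1]$ of a $C^{1}$ vector field $F$.
Let continuous processes $X_{n}$ on $[0,1]$ satisfy
\begin{align*}
dX_{n}=(F(X_{n})+a_{n})\,d\tau+b_{n}\,dB,
\end{align*}
with $B$ a Wiener process, until $|X_{n}-\chi|$ reaches a fixed small level.
Suppose that $X_{n}(0)-\chi(0)$ and the supremum of $|a_{n}|+|b_{n}|$ up to that time tend to $0$ in probability.
Then $X_{n}\to\chi$ uniformly in probability.
\end{lem}

\begin{proof}
Up to that time, $\int a_{n}d\tau+\int b_{n}dB\to0$ uniformly in probability, by stopping and Doob's inequality.
Gronwall's inequality gives the same for $X_{n}-\chi$.
The level is thus reached with probability tending to $0$.
\end{proof}

For a point $z=(s,\sigma,\vartheta)$ with $\vartheta>0$, define a curve $z^{\phi}=(s,\sigma^{\phi},\vartheta^{\phi})$ with $\vartheta^{\phi}>0$ by
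\begin{align}
\sigma^{\phi}&:=e^{\phi J_{z}}\sigma e^{\phi J_{z}}/\Lambda(\phi),\quad
\Lambda(\phi):=\sum_{k}e^{2k\phi}\sigma_{kk},
\nonumber\\
(\vartheta^{\phi})^{2}&:=\vartheta^{2}+\tfrac12f(s)\ln\Lambda(\phi).
\label{eq:curve}
\end{align}

\begin{lem}
\label{lem:curve}
If $z$ is accessible and the right-hand side of \eqref{eq:curve} is positive on the closed interval between $0$ and $\phi$, then $z^{\phi}$ is accessible.
\end{lem}

\begin{proof}
By \eqref{eq:filter} and \eqref{eq:tuning}, the coefficient of $dw$ in $dZ$ is
\begin{align*}
G(Z)=\bigl(0,\ \hat\theta(J_{z}\hat\rho+\hat\rho J_{z}-2\hat x\hat\rho),\ \tfrac12f\hat x\bigr).
\end{align*}
Differentiation gives $dz^{\phi}/d\phi=G(z^{\phi})/\vartheta^{\phi}$.
After reparametrization, the arc from $z$ to $z^{\phi}$ is an integral curve of $\beta G$ on $[0,1]$, for a real constant $\beta$.

For $h>0$, choose $t$ such that $|Z(t)-z|<h$ has positive probability, and condition on this event.
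By the Cameron--Martin theorem, $w$ has drift $\beta/h$ on $[t,t+h]$ under an equivalent measure.
Under that measure, $X(\tau):=Z(t+h\tau)$ satisfies
\begin{align*}
dX=(\beta G(X)+O(h))\,d\tau+O(h^{1/2})\,dB
\end{align*}
near the arc.
By Lemma \ref{lem:track}, for small $h$, any given neighborhood of $z^{\phi}$ contains $Z(t+h)$ with positive probability.
The same then holds under $\PP$.
\end{proof}

We now prove the Claim.
Reversing the order of the basis preserves the form of the equations and changes the signs of $x,\hat x,w,u,\omega,\hat\omega$.
The Claim is symmetric, the signs of $\omega,\hat\omega$ play no role, and we use only that $u_{FF}$ is continuous and injective.
We may therefore assume $\hat x(t_{0})>0$.

\smallskip
{\it Step 1: Raise the gain.}
Since $u_{FF}$ is injective, all but at most $N$ times $s$ satisfy
\begin{align}
u_{FB}(P_{k})+u_{FF}(s)\neq0\quad\mbox{for all }k.
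\label{eq:nonzero}
\end{align}
Fix such an $s>t_{0}$ close to $t_{0}$.
By continuity of paths, there is an accessible point $z=(s,\sigma,\vartheta)$ with $\vartheta>0$ and $\Tr[J_{z}\sigma]>0$.
For $\phi\geq0$, Jensen's inequality gives
\begin{align*}
2\phi\,\Tr[J_{z}\sigma]\leq\ln\Lambda(\phi)\leq2J\phi.
\end{align*}
By Lemma \ref{lem:curve}, $z^{\phi}$ is accessible for all $\phi\geq0$, and $(\vartheta^{\phi})^{2}$ grows linearly in $\phi$.
Let $\ell\geq1$ be the largest index with $\sigma_{\ell\ell}>0$.
The rows and columns of $\sigma$ with larger index vanish, so $\sigma^{\phi}=P_{\ell}+O(e^{-\phi})$ as $\phi\to\infty$.

\smallskip
{\it Step 2: Let the input populate the lowest level.}
Choose $t$ such that $|Z(t)-z^{\phi}|<e^{-\phi}$ has positive probability, and condition on this event.
Set $h:=\phi^{-2}$ and consider the times $t+h\tau$, $\tau\in[0,1]$.
Limits in this step are taken as $\phi\to\infty$, uniformly in $\tau$ and in probability.

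While $|\hat\theta-\vartheta^{\phi}|\leq1$, we have $\hat\theta^{2}=O(\phi)$.
In the time $\tau$, the pair $(\hat\rho,\hat\theta-\vartheta^{\phi})$ then has drift $O(\phi^{-1})$ and diffusion coefficient $O(\phi^{-1/2})$.
By Lemma \ref{lem:track} with $F=0$, it tends to $(P_{\ell},0)$.
Hence $u\to v:=u_{FB}(P_{\ell})+u_{FF}(s)$, and $v\neq0$ by \eqref{eq:nonzero}.

To see the small entries of $\hat\rho$, rescale them by
\begin{align*}
Y_{jk}(\tau):=h^{j+k-2\ell}\hat\rho_{jk}(t+h\tau).
\end{align*}
Then $Y(0)=P_{\ell}+O(h^{-4J}e^{-\phi})\to P_{\ell}$.
The control term in \eqref{eq:filter} is
\begin{align*}
-u(L\hat\rho+\hat\rho L^{\ast})\,dt+u(L^{\ast}\hat\rho+\hat\rho L)\,dt.
\end{align*}
Under the rescaling, its first part keeps its form and its second part acquires the factor $h^{2}$.
Every other term of \eqref{eq:filter} multiplies each entry of $\hat\rho$ by a scalar, so it commutes with the rescaling of the entries.
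Thus, while $Y$ is bounded and $|\hat\theta-\vartheta^{\phi}|\leq1$,
\begin{align*}
dY=\{-u(LY+YL^{\ast})+O(\phi^{-1})\}\,d\tau+O(\phi^{-1/2})\,dB.
\end{align*}
By Lemma \ref{lem:track}, $Y(1)\to e^{-vL}P_{\ell}e^{-vL^{\ast}}$.
The $(-J,-J)$ entry of this matrix is
\begin{align*}
2\nu:=\Bigl(\frac{v^{\ell+J}c_{\ell}c_{\ell-1}\cdots c_{1-J}}{(\ell+J)!}\Bigr)^{2}>0.
\end{align*}
Recall that $Z(t+h)$ is a.s.\ accessible.
For every large $\phi$, we obtain an accessible point $\tilde z=(\tilde s,\tilde\sigma,\tilde\vartheta)$ with
\begin{align*}
\tilde\vartheta\geq\vartheta^{\phi}-1,\quad
\Tr[J_{z}\tilde\sigma]>\tfrac12,\quad
\tilde\sigma_{-J,-J}\geq\nu\phi^{-8J}.
\end{align*}

\smallskip
{\it Step 3: Move back along the curve.}
Consider $\tilde z^{\psi}$ for $\psi\leq0$.
For this curve, $\Lambda(\psi)\geq\tilde\sigma_{-J,-J}$, so \eqref{eq:curve} gives
\begin{align*}
(\tilde\vartheta^{\psi})^{2}\geq(\vartheta^{\phi}-1)^{2}-O(\ln\phi)
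\end{align*}
uniformly in $\psi\leq0$.
The right-hand side tends to infinity with $\phi$, because $(\vartheta^{\phi})^{2}$ grows linearly.
For large $\phi$, all these points are accessible by Lemma \ref{lem:curve}.
As $\psi$ goes from $0$ to $-\infty$, the mean $\Tr[J_{z}\tilde\sigma^{\psi}]$ moves continuously from above $1/2$ towards $-J\leq-1$.
It therefore takes both values $\pm1/2$.
This proves the Claim and Theorem \ref{thm:sign}.
\hfill$\blacksquare$

\end{document}
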